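# Locally Private Reinforcement Learning for Linear Mixture MDPs with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in episodic linear mixture Markov decision processes (MDPs) under local differential privacy. Each episode belongs to a different user, who reveals only a privatized message. We propose an algorithm that collects one bit per episode and has regret $\tilde O(dH^4\sqrt K/\varepsilon)$, where $d$ is the dimension, $H$ the horizon, $K$ the number of episodes and $\varepsilon$ the privacy level. We also prove a lower bound of $\Omega(dH^2\sqrt K/\varepsilon)$. Together, these bounds determine the minimax dependence on $d$, $K$ and $\varepsilon$ up to logarithms. In particular, local privacy costs no extra power of the dimension.

## 1. Introduction

Reinforcement learning (RL) is often applied to data that describe people. In treatment planning, for example, one trajectory records a patient's symptoms and responses. Local differential privacy (LDP) protects such data by requiring each user to randomize it before the learner sees it. Linear mixture MDPs are a standard model for studying this constraint when there are many states and actions. Without privacy, their minimax regret scales as $d\sqrt K$ (Zhou et al. 2021).

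Two difficulties stand in the way of this rate under LDP. First, the regression features depend on the visited states, so they are private as well, and they contain $d$ times as many numbers as the responses. Second, replacing these features by model predictions introduces a bias, which regression can amplify by a factor of $\sqrt d$.

Liao et al. (2022) obtained regret $\tilde O(d^{5/4}H^{5/2}K^{3/4}/\sqrt\varepsilon)$ under approximate LDP, and a lower bound of $\Omega(dH^{3/2}\sqrt K/\varepsilon)$ for $\varepsilon\le1$. Luyo et al. (2021) also obtained a $K^{3/4}$ rate. For linear contextual bandits, Chen and Rakhlin (2025) reached $\sqrt K$ regret, but with a factor $d^{3/2}$. This leaves the following question:

> *Can a locally private learner attain regret of order $d\sqrt K/\varepsilon$ in linear mixture MDPs, or does privacy force a higher power of $d$?*

### 1.1. Our Contributions

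**A One-Bit Algorithm with Optimal Dimension Dependence.** Our algorithm satisfies pure $\varepsilon$-LDP and has regret $\tilde O(dH^4\sqrt K/\varepsilon)$ (Theorem 2). The bound needs no coverage assumption and does not depend on the numbers of states and actions. It follows from a result on learning the trajectory laws of all policies in total variation (Theorem 1).

**Calibration of an Unobserved Design Matrix.** Users never report features. The learner predicts them from its estimates of the earlier stages. We show that the prediction error is small in *operator norm* outside a low-dimensional subspace that the learner can compute (Lemma 3). This removes the $\sqrt d$ amplification.

**Regret Lower Bound.** Every $\varepsilon$-LDP algorithm has regret $\Omega(dH^2\sqrt K/\varepsilon)$ on some instance (Theorem 3). This improves the bound of Liao et al. (2022) by a factor of $\sqrt H$.

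A factor of $H^2$ remains between our two bounds. The algorithm is not computationally efficient, and we assume a fixed initial state.

**Paper Organization.** Section 2 defines the model and Section 3 the algorithm. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

### 1.2. Related Literature

**Linear Mixture MDPs.** Value-targeted regression is due to Jia et al. (2020) and Ayoub et al. (2020). Its targets need not be value functions. Zhang et al. (2021) choose them for reward-free exploration, and Zhang and Sinclair (2026) choose auxiliary probe functions to improve an offline design matrix. Our probes use the same freedom.

**Locally Private RL and Bandits.** Garcelon et al. (2021) introduced LDP regret minimization for tabular MDPs. Richard (2026) and arXiv:2612.20637 give sharper tabular bounds. Chen and Rakhlin (2025) allow an arbitrary unknown context distribution, a setting that our results do not cover.

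**Design and Debiasing.** Regression on features averaged over contexts appears in Hanna et al. (2023). Stage-wise exploration that discards rare transitions appears in Qiao et al. (2022). Estimating nuisance parameters on independent samples is standard (Chernozhukov et al. 2018). We also use the little Grothendieck theorem (Pisier 2012) and the iterated noncommutative Khintchine inequality (Haagerup and Pisier 1993).

## 2. Preliminary

**Technical Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The map $\mathrm{clip}_b$ truncates to $[-b,b]$. Let $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$. A random vector $\xi$ is *$\Sigma$-sub-Gaussian* if $\|\langle v,\xi\rangle\|_{\psi_2}\le\|v\|_\Sigma$ for all $v$. It need not be centered. If $\xi\in\mathbb R^d$ is $I$-sub-Gaussian, a union bound over coordinates gives
$$\mathbb P(\|\xi\|>\sqrt{dt})\le2de^{-t}.\tag{1}$$

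**Linear Mixture MDP.** The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. The initial state $s_1$ is fixed, and the rewards $r_h(s,a)\in[0,1]$ are known.

**Definition 1.** There are known features $\phi_h(s'\mid s,a)\in\mathbb R^d$ and unknown parameters $\theta_h$ such that
$$P_h(s'\mid s,a)=\langle\phi_h(s'\mid s,a),\theta_h\rangle,\qquad h\in[H].$$
Here $\|\theta_h\|\le B$ for a known $B\ge1$, and $\|\sum_{s'}\phi_h(s'\mid s,a)V(s')\|\le1$ for every $V:\mathcal S\to[-1,1]$.

Let $\Theta_h$ be the known compact set of parameters of norm at most $B$ that define valid kernels.

A policy $\pi$ maps each path $\tau_h=(s_1,\dots,s_h)$ to an action. Its path law is $\mathbb P^\pi$ and its expected total reward is $J(\pi)$. We abbreviate $\phi_h^\pi(\tau_h,s')=\phi_h(s'\mid s_h,\pi(\tau_h))$.

**Private Interaction and Regret.** In episode $k$, the learner selects a policy $\pi_k$ and a channel $Q_k$, using past messages and its own randomness. A new user executes $\pi_k$, obtains a trajectory $\tau$, and sends a message drawn from $Q_k(\cdot\mid\tau)$. The learner observes nothing else.

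The algorithm is *$\varepsilon$-LDP* if $Q_k(E\mid\tau)\le e^\varepsilon Q_k(E\mid\tau')$ for all $k,E,\tau,\tau'$. We take $\varepsilon\in(0,1]$ and define
$$\mathsf{Regret}(K)=\sum_{k=1}^K\mathbb E\big[\max_\pi J(\pi)-J(\pi_k)\big].$$

## 3. Algorithm Design

The main routine receives a set $\Pi$ of policies and parameters $\alpha,\beta\in(0,1)$. It plays only policies in $\Pi$ and fixes estimates $\bar\theta_h\in\Theta_h$ one stage at a time. Let $\bar{\mathbb P}^\pi$ and $\bar{\mathbb E}^\pi$ refer to these estimates. For a sufficiently large absolute constant $c_0$, set
$$\iota=\Big\lceil c_0\log\frac{2dHB}{\alpha\beta}\Big\rceil,\qquad\delta=\frac{\alpha}{3H\iota},\qquad L=H\iota^5,\qquad w_*=\frac{\delta}{L\sqrt{2d}}.$$
Let $t_*$ be the least integer with $2^{t_*}w_*\ge2B$. Then $t_*\le\iota$.

**Probes.** A *probe* at stage $h$ consists of a policy $\pi$ and a function $V(\tau_h,s')\in[-1,1]$. Put
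$$\phi^{\pi,V}(\tau_h)=\sum_{s'}\phi_h^\pi(\tau_h,s')V(\tau_h,s').$$
For every $\hat\theta\in\mathbb R^d$,
$$\mathbb E^\pi\big[V(\tau_h,s_{h+1})-\langle\phi^{\pi,V}(\tau_h),\hat\theta\rangle\big]=\langle\mathbb E^\pi\phi^{\pi,V},\theta_h-\hat\theta\rangle.\tag{2}$$

For each $\pi\in\Pi$, we maintain a set $\mathcal R_h^\pi$ of *retained* paths $\tau_h$. A probe is *admissible* if $\pi\in\Pi$ and $V$ vanishes whenever $\tau_h\notin\mathcal R_h^\pi$. A matrix $\Sigma\succ0$ has *width at most $w$* if $\|\bar{\mathbb E}^\pi\phi^{\pi,V}\|_\Sigma\le w$ for all admissible probes.

**Samplers.** A *sampler* is an estimation procedure that can be rerun on new users. Conditionally on the past, different calls are independent. A sampler for $\theta_h$ is *$(\Sigma,p)$-valid* if each call has an event $\mathcal G$ of probability at least $1-p$ such that its output $\hat\theta$ makes $(\hat\theta-\theta_h)\mathbf 1_{\mathcal G}$ $\Sigma$-sub-Gaussian.

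> **Algorithm 1: $\mathsf{Learn}(\Pi,\alpha,\beta)$**
>
> Set $\mathcal R_1^\pi=\{(s_1)\}$ for all $\pi\in\Pi$. For $h=1,\dots,H$:
>
> 1. Start with the sampler that outputs $0$, and set $\Sigma=4B^2I$ and $w=2^{t_*}w_*$.
> 2. Repeat $t_*$ times, with $\sigma=w/\iota^2$ and $\kappa=\sqrt{2d}\,w/\delta$:
>    - (a) trim the sets $\mathcal R_h^\pi$;
>    - (b) select and calibrate probes;
>    - (c) update the sampler and $\Sigma$, and halve $w$.
> 3. Store the sampler as $\mathsf S_h$ and set $\Sigma_h=\Sigma$. Call $\mathsf S_h$ once, and let $\bar\theta_h\in\Theta_h$ be closest to its output in $\|\cdot\|_{\Sigma_h^{-1}}$. Form the sets $\mathcal R_{h+1}^\pi$.

**Trimming.** For each $\pi\in\Pi$, consider the vectors
$$z(\tau_h,s')=\bar{\mathbb P}^\pi(\tau_h)\,\Sigma^{1/2}\phi_h^\pi(\tau_h,s'),\qquad\tau_h\in\mathcal R_h^\pi,\ s'\in\mathcal S.$$
If $\Sigma$ has width at most $w$, Lemma 5 provides a strictly positive probability vector $\nu$ on these pairs with
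$$\sum\|z\|\le\sqrt{2d}\,w,\qquad\sum zz^\top/\nu\preceq2w^2I.\tag{3}$$
Step 2(a) keeps $\tau_h$ exactly when
$$\sum_{s'}\nu(\tau_h,s')\le\bar{\mathbb P}^\pi(\tau_h)/\delta\quad\text{and}\quad\sum_{s'}\|z(\tau_h,s')\|\le\kappa\,\bar{\mathbb P}^\pi(\tau_h).$$
Step 3 recomputes $z$ and $\nu$ for $(\Sigma_h,w_*)$. The set $\mathcal R_{h+1}^\pi$ consists of those extensions $\tau_{h+1}$ of paths in $\mathcal R_h^\pi$ that satisfy
$$\nu(\tau_{h+1})\le\bar{\mathbb P}^\pi(\tau_{h+1})/\delta\quad\text{and}\quad\|z(\tau_{h+1})\|\le\bar{\mathbb P}^\pi(\tau_{h+1})/L.$$

Retained paths have positive probability under $\bar{\mathbb P}^\pi$. On $\mathcal R_h^\pi$ and for $j<h$, we may therefore define
$$\psi_j=\frac{\Sigma_j^{1/2}\phi_j^\pi(\tau_{j+1})}{\langle\phi_j^\pi(\tau_{j+1}),\bar\theta_j\rangle},\qquad\ell_j(\vartheta)=1+\langle\psi_j,\Sigma_j^{-1/2}(\vartheta-\bar\theta_j)\rangle.$$
We set $\psi_j=0$ elsewhere. On retained paths,
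$$\mathbb P^\pi(\tau_h)=\bar{\mathbb P}^\pi(\tau_h)\prod_{j<h}\ell_j(\theta_j).\tag{4}$$

**Selection of Probes.** Represent each admissible probe by the vector $x=\sigma^{-1}\Sigma^{1/2}\bar{\mathbb E}^\pi\phi^{\pi,V}$. Set $\Lambda_0=I$. Round $r=1,2,\dots$ proceeds as follows.

1. Initialize $\tilde\Lambda_r=\Lambda_{r-1}$. While some admissible probe has $\|x\|^2_{\tilde\Lambda_r^{-1}}>r$, select it and add $xx^\top$ to $\tilde\Lambda_r$.
2. If no probe was selected, stop with $\Lambda=\Lambda_{r-1}$.
3. Otherwise, let $\bar X_r\in\mathbb R^{N_r\times d}$ have rows $\sigma x^\top$, one for each selection. Calibrate these probes to obtain an orthogonal projection $W_r$ on $\mathbb R^{N_r}$. Set $\Lambda_r=\Lambda_{r-1}+\sigma^{-2}\bar X_r^\top W_r\bar X_r$.

**Calibration.** Let $(\pi_i,V_i)_{i\le N}$ be the probes of one round, and put $f_i=\Sigma^{1/2}\phi^{\pi_i,V_i}$. Call each $\mathsf S_j$, $j<h$, twice, obtaining $\check\theta_j$ and $\hat\theta_j$. The *calibrated probes* are $(\pi_i,V_i\mathbf 1_{G_i})$, where
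$$G_i=\Big\{\tau_h\in\mathcal R_h^{\pi_i}:\sum_{j<h}|\ell_j(\check\theta_j)-1|\le1\Big\}.$$
For $U\subseteq[h-1]$, define
$$g_{U,i}=\mathrm{clip}_8\Big(\mathbf 1_{G_i}\prod_{j\in[h-1]\setminus U}\ell_j(\hat\theta_j)\Big),\qquad T_{U,i}=\bar{\mathbb E}^{\pi_i}\Big[g_{U,i}\Big(\bigotimes_{j\in U}\psi_j\Big)\otimes f_i\Big].$$

Let $\Gamma_U$ be the $N\times N$ Gram matrix of the tensors $T_{U,1},\dots,T_{U,N}$. Let $D$ have rows $T_{\emptyset,i}-\bar{\mathbb E}^{\pi_i}f_i$. For $u=|U|\ge1$, and with the constant $c_1$ of Lemma 6, put
$$a_u=12\sqrt\iota\,wL^{-u},\qquad\omega_U=(2c_1u\iota)^{u/2}a_u,\qquad\bar\omega=\sum_{U\ne\emptyset}\omega_U.$$
The projection $W$ removes the top $\lfloor N/\iota^2\rfloor$ eigenvectors of
$$C=DD^\top+\bar\omega\sum_{U\ne\emptyset}\omega_U\Gamma_U/a_u^2.$$

**Sampler Update.** The new sampler first calls the old one, obtaining $\hat\theta$. Let $b=2+\kappa\iota$ and $\rho=\tanh(\varepsilon/2)\ge\varepsilon/3$. Each calibrated probe $(\pi,V)$ is sent to $n=\lceil b^2/(\rho\sigma)^2\rceil$ users. Each user executes $\pi$ and computes
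$$Y=\mathrm{clip}_b\big(V(\tau_h,s_{h+1})-\langle\phi^{\pi,V}(\tau_h),\hat\theta\rangle\big).$$
The user reports a random sign with mean $\rho Y/b$. This standard randomizer (Duchi et al. 2018) is $\varepsilon$-LDP because $(1+\rho)/(1-\rho)=e^\varepsilon$.

For the probes of round $r$, let $y_r$ contain the average reports multiplied by $b/\rho$. The new output and matrix are
$$\hat\theta'=\hat\theta+\sigma^{-2}\Sigma^{1/2}\Lambda^{-1}\sum_r\bar X_r^\top W_ry_r,\qquad\Sigma'=\iota^2\,\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}.\tag{5}$$
The probes and projections are stored with the sampler. Calling it does not repeat their calibration.

## 4. Regret Upper Bound and the Role of the Dimension

### 4.1. Regret Upper Bound

We first state the guarantee for learning the model.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-LDP, receives one bit per episode, and always uses at most*
$$O\Big(\frac{d^2H^6\iota^{20}}{\alpha^2\varepsilon^2}\Big)$$
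*episodes. With probability at least $1-\beta$, we have $\mathrm{TV}(\mathbb P^\pi,\bar{\mathbb P}^\pi)\le\alpha$ for all $\pi\in\Pi$.*

To minimize regret, let $\Pi_1$ contain all policies. In epoch $m=1,\dots,\lceil\log_2K\rceil$, run $\mathsf{Learn}(\Pi_m,2^{-m},K^{-2})$. Let $\Pi_{m+1}$ contain the policies of $\Pi_m$ whose value in the estimated model is within $2H2^{-m}$ of the largest such value. Stop when $K$ episodes have been used. If episodes remain after the last epoch, play any surviving policy.

**Theorem 2.** *For $K\ge2$, this algorithm is $\varepsilon$-LDP and satisfies*
$$\mathsf{Regret}(K)=\tilde O\big(dH^4\sqrt K/\varepsilon\big),$$
*where $\tilde O$ hides only powers of $\log(2dHBK)$.*

### 4.2. Why the Dimension Enters Linearly

The following informal count ignores $H$ and logarithms. Accuracy $\alpha$ for all policies requires about $d$ measurements of the form (2), each to accuracy $\alpha/\sqrt d$. These cost $d^2/(\alpha\varepsilon)^2$ users. Measuring their $d^2$ feature coordinates to the same accuracy would cost $d$ times more, which corresponds to regret $d^{3/2}\sqrt K/\varepsilon$.

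Predicted features are cheaper. However, their errors may align across the $d$ measurements, even when each error is small. Independent sub-Gaussian estimates of the earlier stages confine such alignment to the leading eigenspace of $C$. Removing that space loses only a small fraction of the measurements, and logarithmically many rounds replace them. The resulting estimate is again sub-Gaussian, so the argument continues at the next stage with the same accuracy.

## 5. Regret Lower Bound

The dependence on $d$, $K$ and $\varepsilon$ in Theorem 2 is optimal up to logarithms, even when messages have unlimited length.

**Theorem 3.** *Let $d\ge2$, $H\ge3$ and $K\ge d^2H^2/\varepsilon^2$. For every $\varepsilon$-LDP algorithm, there is a linear mixture MDP with $B=3$ on which*
$$\mathsf{Regret}(K)=\Omega\big(dH^2\sqrt K/\varepsilon\big).$$

The instance places a hypercube linear bandit, as in Zhou et al. (2021), at a random stage. Arrival times play a similar role in the tabular lower bound of arXiv:2612.20637.

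## 6. Conclusions

For every fixed $H\ge3$ and sufficiently large $K$, the minimax regret of locally private learning in linear mixture MDPs is $\tilde\Theta(d\sqrt K/\varepsilon)$. One bit per episode suffices.

Several questions remain. The optimal power of $H$ lies between $2$ and $4$. Our algorithm enumerates policies and paths, and we do not know an efficient algorithm with the same guarantee. Calibration uses the linear model of the earlier stages, so the proof does not extend to an arbitrary unknown initial distribution.

## References

- Ayoub, Jia, Szepesvári, Wang, Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Chen, Rakhlin (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. *COLT*.
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
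- Duchi, Jordan, Wainwright (2018). Minimax optimal procedures for locally private estimation. *JASA*.
- Garcelon, Perchet, Pike-Burke, Pirotta (2021). Local differential privacy for regret minimization in reinforcement learning. *NeurIPS*.
- Haagerup, Pisier (1993). Bounded linear operators between C\*-algebras. *Duke Mathematical Journal*.
- Hanna, Yang, Fragouli (2023). Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.
- Jia, Yang, Szepesvári, Wang (2020). Model-based reinforcement learning with value-targeted regression. *L4DC*.
- Liao, He, Gu (2022). Locally differentially private reinforcement learning for linear mixture Markov decision processes. *ACML*.
- Liaw, Mehrabian, Plan, Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
- Luyo, Garcelon, Lazaric, Pirotta (2021). Differentially private exploration in reinforcement learning with linear representation. Preprint.
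- Pisier (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS*.
- Qiao, Yin, Min, Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*.
- Richard (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
- Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
- Zhang, Sinclair (2026). Offline–online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.
- Zhang, Zhou, Gu (2021). Reward-free model-based reinforcement learning with linear function approximation. *NeurIPS*.
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- arXiv:2612.20637 (2026). A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning.

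## Appendix A. Proofs

### A.1. Proofs in Section 4

We choose $c_0$ so that $\iota$ exceeds every absolute constant that appears below. We also require that each fixed monomial in $d,H,B,1/\alpha,1/\beta,\iota$ that appears is at most $e^{\iota/8}$. Probabilities concerning a call or a calibration are conditional on everything that preceded it.

The first two lemmas are deterministic. Initially, $\Sigma=4B^2I$ has width at most $2B\le w$. Lemma 2 shows that the width bound is maintained.

**Lemma 1 (Trimming).** *Suppose $\Sigma$ has width at most $w$. Each execution of Step 2(a) or Step 3 discards $\bar{\mathbb P}^\pi$-mass at most $2\delta$. After Step 2(a), every admissible probe, with $f=\Sigma^{1/2}\phi^{\pi,V}$, satisfies*
$$\|f\|\le\kappa,\qquad\bar{\mathbb E}^\pi ff^\top\preceq\frac{2w^2}{\delta}I.\tag{6}$$
*Throughout stage $h$, for all $j<h$,*
$$\|\psi_j\|\le\frac1L,\qquad\bar{\mathbb E}^\pi\psi_j\psi_j^\top\preceq\frac{\delta}{L^2d}I.\tag{7}$$

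*Proof.* The conditions involving $\nu$ discard mass at most $\delta\sum\nu=\delta$. By (3), the conditions involving $z$ discard mass at most $\sqrt{2d}\,w/\kappa=\delta$ in Step 2(a), and at most $L\sqrt{2d}\,w_*=\delta$ in Step 3.

The bound $\|f\|\le\kappa$ follows from the trimming rule. For a retained $\tau_h$, Cauchy–Schwarz gives
$$\bar{\mathbb P}^\pi(\tau_h)^2\langle v,f\rangle^2\le\Big(\sum_{s'}\nu\Big)\sum_{s'}\frac{\langle v,z\rangle^2}{\nu}\le\frac{\bar{\mathbb P}^\pi(\tau_h)}{\delta}\sum_{s'}\frac{\langle v,z\rangle^2}{\nu}.$$
Dividing by $\bar{\mathbb P}^\pi(\tau_h)$, summing over $\tau_h$, and applying (3) proves (6).

At the end of stage $j$, we have $\psi_j=z(\tau_{j+1})/\bar{\mathbb P}^\pi(\tau_{j+1})$ on $\mathcal R_{j+1}^\pi$. Hence $\|\psi_j\|\le1/L$ and
$$\bar{\mathbb E}^\pi\psi_j\psi_j^\top\preceq\frac1\delta\sum\frac{zz^\top}{\nu}\preceq\frac{2w_*^2}{\delta}I=\frac{\delta}{L^2d}I.$$
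Later trimming only removes paths, so (7) persists. ∎

**Lemma 2 (Selection).** *Suppose $\Sigma$ has width at most $w$. Selection stops within $\iota$ rounds, with $N_r\le d\iota$ and $\sum_rN_r\le2d\iota$. The matrix $\Sigma'$ has width at most $w/2$.*

*Proof.* All candidate vectors satisfy $\|x\|\le\iota^2$. Each selection in round 1 at least doubles the determinant. After $N$ selections, therefore, $2^N\le(1+N\iota^4/d)^d$. This fails at $N=d\iota$, so $N_1<d\iota$.

Fix $r\le\iota$ with $N_r\le d\iota$. For $Z\succeq0$, define
$$\Phi(Z)=\log\det(\tilde\Lambda_r+Z)-\log\det(\Lambda_r+Z).$$
The matrix $\tilde\Lambda_r-\Lambda_r=\sigma^{-2}\bar X_r^\top(I-W_r)\bar X_r$ is positive semidefinite, so $\Phi\ge0$. Its rank is at most $N_r/\iota^2$ and its norm is at most $N_r\iota^4$. Since $\Lambda_r\succeq I$,
$$\Phi(0)\le\frac{N_r}{\iota^2}\log(1+d\iota^5)\le\frac{N_r}{8\iota}.$$

Let $Z$ be the sum of the matrices $xx^\top$ added so far in round $r+1$. The next selection satisfies $\|x\|^2_{(\Lambda_r+Z)^{-1}}>r+1$. The stopping condition of round $r$ gives $\|x\|^2_{(\tilde\Lambda_r+Z)^{-1}}\le r$. By the matrix determinant lemma, this selection decreases $\Phi$ by at least $\log\frac{r+2}{r+1}\ge\frac1{r+2}$. Thus
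$$N_{r+1}\le\frac{(r+2)N_r}{8\iota}\le\frac{N_r}2.$$

Some round with index at most $\log_2(d\iota)+2\le\iota$ therefore selects nothing. All candidates then have $\|x\|^2_{\Lambda^{-1}}\le\iota$. By (5), the width of $\Sigma'$ is at most $\iota^{3/2}\sigma\le w/2$. ∎

We now turn to the main step. For one round, let $X$ be the unknown matrix with rows $\mathbb E^{\pi_i}[\mathbf 1_{G_i}f_i]$. These are the true mean features of the calibrated probes. Recall that $\bar X$ has rows $\bar{\mathbb E}^{\pi_i}f_i$.

**Lemma 3 (Calibration).** *Suppose that, for every $j<h$, the sampler $\mathsf S_j$ is $(\Sigma_j,\iota e^{-\iota})$-valid and $\|\theta_j-\bar\theta_j\|_{\Sigma_j^{-1}}\le2\sqrt{d\iota}$. Then, with probability at least $1-e^{-\iota/2}$,*
$$\|W(X-\bar X)\|\le\sigma.\tag{8}$$

*Proof.* Put $\xi_j=\Sigma_j^{-1/2}(\hat\theta_j-\theta_j)$ and $\check\xi_j=\Sigma_j^{-1/2}(\check\theta_j-\theta_j)$. Replace each output by $\theta_j$ when the validity event of its call fails. This changes the computation with probability at most $2H\iota e^{-\iota}$.

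We may thus assume that all $\xi_j,\check\xi_j$ are independent and $I$-sub-Gaussian. By (1), their norms are all at most $\sqrt{d\iota}$, except with probability $4Hde^{-\iota}$. This norm bound is used only in Step 4.

*Step 1: Expansion.* We have $\ell_j(\theta_j)=\ell_j(\hat\theta_j)-\langle\psi_j,\xi_j\rangle$. Expanding the product in (4) gives
$$X-\bar X=D+\sum_{U\ne\emptyset}(-1)^{|U|}T_U[\xi_U]+R.\tag{9}$$
Here row $i$ of $T_U[\xi_U]$ contracts $T_{U,i}$ with $\xi_j$ for each $j\in U$. The matrix $R$ accounts for the clipping in $g_{U,i}$.

Fix a path, and let $F=\sum_{j<h}(|\langle\psi_j,\xi_j\rangle|+|\langle\psi_j,\check\xi_j\rangle|)$. On $G_i$, every product of distinct factors $\ell_j(\hat\theta_j)$ has magnitude at most $e^{1+F}$. Clipping therefore has no effect when $F\le1$. Summing the clipping errors over $U$ bounds row $i$ of $R$ by
$$\kappa\,\bar{\mathbb E}^{\pi_i}\Big[\mathbf 1_{G_i}\mathbf 1_{F>1}\prod_{j<h}\big(|\ell_j(\hat\theta_j)|+|\langle\psi_j,\xi_j\rangle|\big)\Big]\le\kappa\,\bar{\mathbb E}^{\pi_i}\big[\mathbf 1_{F>1}e^{1+2F}\big].$$

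For each fixed path, (7) gives $\|F\|_{\psi_2}\le2H/L=2\iota^{-5}$. Since $e^{1+2F}\le e^{3F^2}$ when $F>1$, the expectation of $\mathbf 1_{F>1}e^{1+2F}$ over the calls is at most $2e^{3-\iota^{10}/4}$. By Fubini's theorem and Markov's inequality, $\|R\|\le\sigma/2$ except with probability $e^{-\iota}$.

*Step 2: Flattenings.* Fix $U$ with $u=|U|\ge1$, and a nonempty $A\subseteq U$. View $T_{U,i}$ as the matrix $\bar{\mathbb E}^{\pi_i}[g_{U,i}\,pq^\top]$, where
$$p=\bigotimes_{j\in A}\psi_j,\qquad q=\Big(\bigotimes_{j\in U\setminus A}\psi_j\Big)\otimes f_i.$$
Apply $\psi_j\psi_j^\top\preceq L^{-2}I$ to all but one factor of $p$, and to every $\psi$-factor of $q$. Then (6) and (7) give
$$\|\bar{\mathbb E}^{\pi_i}pp^\top\|\le\frac\delta dL^{-2|A|},\qquad\|\bar{\mathbb E}^{\pi_i}qq^\top\|\le\frac{2w^2}{\delta}L^{-2(u-|A|)}.$$
By Cauchy–Schwarz, the matrix has norm at most $8\sqrt2\,wL^{-u}/\sqrt d\le a_u/\sqrt{d\iota}$. Stacking these matrices over $i\le N\le d\iota$ gives norm at most $a_u$.

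For $A=U$, each matrix has $d$ columns, so its Frobenius norm is at most $a_u$. Consequently,
$$\operatorname{tr}\Gamma_U\le Na_u^2.\tag{10}$$

*Step 3: Random contractions.* Apply $M_U=(I+\Gamma_U/a_u^2)^{-1/2}$ to the index $i$ of the tensor $T_U$. The flattening whose rows are indexed by $i$ alone then has norm $\|M_U\Gamma_UM_U\|^{1/2}\le a_u$. Since $\|M_U\|\le1$, the bounds of Step 2 are preserved. All flattenings in Lemma 6 therefore have norm at most $a_u$.

The tensor $M_UT_U$ is independent of $(\xi_j)_{j\in U}$. Apply Lemma 6 conditionally on it, with failure probability $e^{-\iota}(2H)^{-u}$. The logarithm in that lemma is then at most $2u\iota$, so
$$\|M_UT_U[\xi_U]\|\le\omega_U.$$
These failure probabilities sum to at most $e^{-\iota}$ over all nonempty $U$. Outside the failure events, every unit vector $v\in\mathbb R^N$ satisfies
$$\sum_{U\ne\emptyset}\|T_U[\xi_U]^\top v\|\le\sum_{U\ne\emptyset}\omega_U\sqrt{1+v^\top\Gamma_Uv/a_u^2}\le\sqrt{\bar\omega^2+v^\top Cv}.\tag{11}$$
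The last inequality is Cauchy–Schwarz.

*Step 4: The trace of $C$.* There are at most $H^u/u!$ sets $U$ of size $u$, and $u^{u/2}\le u!$. Hence
$$\bar\omega\le12\sqrt\iota\,w\sum_{u\ge1}\Big(\frac{H\sqrt{2c_1\iota}}{L}\Big)^u=O(w/\iota^4).$$

To bound $D$, put $\check F=\sum_j|\ell_j(\check\theta_j)-1|$ and $\hat F=\sum_j|\ell_j(\hat\theta_j)-1|$. On retained paths, $|g_{\emptyset,i}-1|\le\check F+9\hat F$, by the following three cases:

- If $\check F>1$, then $g_{\emptyset,i}=0$.
- If $\hat F>1$, clipping bounds the difference by $9$.
- Otherwise, the difference is at most $e^{\hat F}-1\le2\hat F$.

Both $\check\theta_j$ and $\hat\theta_j$ are within $3\sqrt{d\iota}$ of $\bar\theta_j$ in $\|\cdot\|_{\Sigma_j^{-1}}$. By (7), $\check F$ and $\hat F$ have $L_2(\bar{\mathbb P}^{\pi_i})$-norm at most $3H\sqrt{\delta\iota}/L$. Cauchy–Schwarz and (6) now bound each row of $D$ by $30\sqrt{2\iota}\,Hw/L=O(w/\iota^4)$. Together with (10), this gives $\operatorname{tr}C=O(Nw^2/\iota^8)$.

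*Step 5: Conclusion.* Every unit vector $v$ in the range of $W$ has
$$v^\top Cv\le\frac{\operatorname{tr}C}{\lfloor N/\iota^2\rfloor+1}=O(w^2/\iota^6).$$
Also $\|D^\top v\|^2\le v^\top Cv$. By (9) and (11),
$$\|(X-\bar X)^\top v\|\le O(w/\iota^3)+\sigma/2\le\sigma.$$
The failure probabilities above sum to at most $e^{-\iota/2}$. ∎

The next lemma shows that (8) preserves sub-Gaussian errors.

**Lemma 4 (Update).** *Suppose the old sampler is $(\Sigma,p)$-valid and (8) holds in every round. Then the new sampler is $(\Sigma',p+e^{-\iota})$-valid.*

*Proof.* Let $\xi=\Sigma^{-1/2}(\hat\theta-\theta_h)$, and let $\mathcal G$ be the validity event of the old call. By (2),
$$y_r=-X_r\xi+e_r+\eta_r,$$
where $e_r$ is the clipping bias and $\eta_r$ is the sampling noise. Given the old call, the coordinates of $\eta=(\eta_r)_r$ are independent and centered. By Hoeffding's lemma and the choice of $n$, each has moment generating function at most $e^{t^2\sigma^2/2}$. Hence $\|\langle q,\eta\rangle\|_{\psi_2}=O(\sigma\|q\|)$ for every fixed $q$.

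Before clipping, the residual of probe $i$ has magnitude at most $2+|\langle f_i,\xi\rangle|$. Its bias is therefore at most $\mathbb E^{\pi_i}(|\langle f_i,\xi\rangle|-\kappa\iota)_+$. Since $\|f_i\|\le\kappa$, the expectation of this quantity on $\mathcal G$ is at most $\kappa\int_\iota^\infty2e^{-t^2}dt\le\kappa e^{-\iota^2}$. Write $e=(e_r)_r$. Summing over at most $2d\iota$ probes and using Markov's inequality, the event
$$\mathcal G'=\mathcal G\cap\{\|e\|\le\sigma\}$$
has probability at least $1-p-e^{-\iota}$.

By (5), the error $\xi'=\Sigma^{-1/2}(\hat\theta'-\theta_h)$ equals
$$\xi'=\Lambda^{-1}\Big[\xi+\sigma^{-2}\sum_r\bar X_r^\top W_r\big((\bar X_r-X_r)\xi+e_r+\eta_r\big)\Big].$$
Fix $v\in\mathbb R^d$, and put
$$q_0=\Lambda^{-1}v,\qquad q_r=\sigma^{-1}W_r\bar X_rq_0,\qquad E_r=\sigma^{-1}W_r(\bar X_r-X_r).$$
These quantities are fixed before the call. They satisfy $\|E_r\|\le1$ and $\sum_{r\ge0}\|q_r\|^2=\|v\|^2_{\Lambda^{-1}}$. Moreover,
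$$\langle v,\xi'\rangle=\Big\langle q_0+\sum_{r\ge1}E_r^\top q_r,\ \xi\Big\rangle+\sigma^{-1}\sum_{r\ge1}\langle q_r,e_r+\eta_r\rangle.$$

Multiply by $\mathbf 1_{\mathcal G'}$. The first term has $\psi_2$-norm at most $\sum_{r\ge0}\|q_r\|\le\sqrt\iota\,\|v\|_{\Lambda^{-1}}$. The second has $\psi_2$-norm $O(\|v\|_{\Lambda^{-1}})$. Their sum is at most $\iota\|v\|_{\Lambda^{-1}}$, which proves the claim. ∎

*Proof of Theorem 1.* Each user sends one bit through an $\varepsilon$-LDP channel, so the algorithm is private.

We next count episodes. Since $w\ge w_*$, we have $b/\sigma\le3\iota^2/w_*$. Therefore
$$n=O\Big(\frac{\iota^4L^2d}{\delta^2\varepsilon^2}\Big)=O\Big(\frac{dH^4\iota^{16}}{\alpha^2\varepsilon^2}\Big).$$
A sampler calls only its predecessor at the same stage. By Lemma 2, one call thus uses at most $t_*\cdot2d\iota\cdot n$ episodes. There are at most $H\iota^2$ calibrations, each making at most $2H$ calls, and $H$ further calls in Step 3. Multiplying gives the stated bound.

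For accuracy, we argue by induction. The initial sampler at each stage is $(4B^2I,0)$-valid. If (8) holds in all calibrations of stage $h$, Lemma 4 shows that $\mathsf S_h$ is $(\Sigma_h,\iota e^{-\iota})$-valid. By (1) and $\theta_h\in\Theta_h$, Step 3 then gives
$$\|\theta_h-\bar\theta_h\|_{\Sigma_h^{-1}}\le2\sqrt{d\iota},\tag{12}$$
except with probability $e^{-\iota/2}$. The hypotheses of Lemma 3 therefore hold until the first failure of (8) or (12). The probability of any failure is at most $2H\iota^2e^{-\iota/2}\le\beta$.

Assume (12) for all $h$, and fix $\pi\in\Pi$. Let $\mathcal R_h^\pi$ denote its value at the end of stage $h$, and let $\bar P_h$ be the kernel of $\bar\theta_h$. The probe $V=\mathbf 1_{\mathcal R_h^\pi}\operatorname{sign}(P_h-\bar P_h)$ is admissible. Thus
$$\bar{\mathbb E}^\pi\big[\mathbf 1_{\mathcal R_h^\pi}\|(P_h-\bar P_h)(\cdot\mid s_h,a_h)\|_1\big]=\langle\bar{\mathbb E}^\pi\phi^{\pi,V},\theta_h-\bar\theta_h\rangle\le2\sqrt{d\iota}\,w_*\le\delta.$$

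Couple the true and estimated processes maximally at each step while they agree. By Lemma 1, the estimated path is discarded with probability at most $2H(\iota+1)\delta$. The probability that the paths first separate from a retained path is at most $H\delta$. Hence
$$\mathrm{TV}(\mathbb P^\pi,\bar{\mathbb P}^\pi)\le H(2\iota+3)\delta\le\alpha.\qquad∎$$

*Proof of Theorem 2.* With probability at least $1-1/K$, every completed epoch $m$ estimates all values in $\Pi_m$ to within $H2^{-m}$. On this event, an optimal policy survives every epoch, and each policy in $\Pi_m$ has suboptimality at most $8H2^{-m}$.

By Theorem 1, epoch $m$ uses $k_m\le n_04^m$ episodes, where $n_0=\tilde O(d^2H^6/\varepsilon^2)$. Its regret is at most
$$8H2^{-m}k_m\le8H\sqrt{n_0k_m}.$$
Since $\sum_mk_m\le K$, the epochs contribute at most $8H\sqrt{n_0K\lceil\log_2K\rceil}$. The remaining episodes contribute at most $4H$. The failure event contributes at most $H$ in expectation. ∎

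### A.2. Proof in Section 5

*Proof of Theorem 3.* Set $p=d-1$, $m=\lfloor H/3\rfloor$ and $\Delta=m/(12\varepsilon\sqrt K)$. Then $p\Delta\le1/4$. Instances are indexed by $\mu_1,\dots,\mu_m\in\{\pm\Delta\}^p$, and the action set is $\{\pm1\}^p$.

*Step 1: Construction.* At stage 1, the process moves to a uniformly random state among $o_1,\dots,o_m$. It remains at $o_j$ until stage $j+1$. At that stage, action $a$ leads to an absorbing good state with probability $\frac12+\langle a,\mu_j\rangle$, and otherwise to an absorbing bad state. The good state pays $1$ at each stage $h\ge m+2$. There are at least $H/3$ such stages, and all other rewards are zero.

Let $P_h^0$ be the kernel obtained with all $\mu_j=0$. The first coordinate of $\phi_h$ is $P_h^0/2$. The other coordinates vanish, except for transitions from $o_j$ at stage $j+1$. There they equal $a/(4\sqrt p)$ for the good state and $-a/(4\sqrt p)$ for the bad state. Take $\theta_{j+1}=(2,4\sqrt p\,\mu_j)$, and $\theta_h=(2,0)$ at all other stages. Definition 1 then holds with $B=3$.

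*Step 2: Information.* Flipping one coordinate of one $\mu_j$ changes the trajectory law of any policy by $2\Delta/m$ in total variation. Theorem 1 of Duchi et al. (2018) shows that every $\varepsilon$-LDP channel $Q$ satisfies
$$\mathrm{KL}(QP\,\|\,QP')\le4(e^\varepsilon-1)^2\,\mathrm{TV}(P,P')^2.$$
By the chain rule and $e^\varepsilon-1\le2\varepsilon$, the two transcripts have divergence at most $64K\varepsilon^2\Delta^2/m^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

*Step 3: Regret.* Draw the instance uniformly at random. By Step 2, in every episode, each coordinate of the action chosen for $o_j$ at stage $j+1$ has the wrong sign with probability at least $1/4$. Each wrong sign costs at least $\frac H3\cdot\frac{2\Delta}m$. The average regret is therefore at least
$$K\cdot mp\cdot\frac14\cdot\frac{2H\Delta}{3m}=\frac{Hpm\sqrt K}{72\varepsilon}=\Omega\Big(\frac{dH^2\sqrt K}{\varepsilon}\Big).\qquad∎$$

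## Appendix B. Useful Facts

The first fact is a form of the little Grothendieck theorem (see Pisier 2012). We include its short proof.

**Lemma 5.** *Let $w>0$, and let finitely many vectors $z_i\in\mathbb R^d$ satisfy $\|\sum_iV_iz_i\|\le w$ for all choices of $V_i\in[-1,1]$. Then $\sum_i\|z_i\|\le\sqrt{2d}\,w$. Moreover, some strictly positive probability vector $\nu$ satisfies $\sum_iz_iz_i^\top/\nu_i\preceq2w^2I$.*

*Proof.* The hypothesis implies $\sum_i|\langle v,z_i\rangle|\le w\|v\|$ for all $v$. For $M\succeq0$ of trace one and $g\sim N(0,M)$,
$$\sum_i\|z_i\|_M=\sqrt{\pi/2}\;\mathbb E\sum_i|\langle g,z_i\rangle|\le\sqrt{\pi/2}\,w.$$
Taking $M=I/d$ proves the first claim. For the second, Sion's minimax theorem gives
$$\inf_\nu\max_M\sum_i\frac{z_i^\top Mz_i}{\nu_i}=\max_M\Big(\sum_i\|z_i\|_M\Big)^2\le\frac\pi2w^2<2w^2.\qquad∎$$

The second fact is a sub-Gaussian version of the iteration of Haagerup and Pisier (1993). Consider a tensor $T\in\mathbb R^N\otimes(\mathbb R^d)^{\otimes u}\otimes\mathbb R^d$. For $A\subseteq[u]$, its *flattening* $T^A$ is the matrix whose rows are indexed by the first index and the middle indices in $A$. All other indices label the columns.

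**Lemma 6.** *There is an absolute constant $c_1$ with the following property. Suppose $\|T^A\|\le a$ for all $A\subseteq[u]$, and let $\xi_1,\dots,\xi_u$ be independent and $I$-sub-Gaussian. For $p\in(0,1)$, with probability at least $1-p$, contracting the middle indices gives*
$$\|T[\xi_1,\dots,\xi_u]\|\le a\big(c_1\log(2^{u+2}Nd^u/p)\big)^{u/2}.$$

*Proof.* Let $B_1,\dots,B_d$ be $m_1\times m_2$ matrices with $\|\sum_kB_kB_k^\top\|\le a^2$ and $\|\sum_kB_k^\top B_k\|\le a^2$. We use two published results, in which $g$ is a standard Gaussian vector.

- Theorem 4.1.1 of Tropp (2015) gives $\mathbb E\|\sum_kg_kB_k\|\le a\sqrt{2\log(m_1+m_2)}$.
- Talagrand's comparison inequality (Liaw et al. 2017, Theorem 4.1) applies to any $I$-sub-Gaussian $\xi$ and bounded set $\mathcal T\ni0$. With probability at least $1-e^{-t^2}$,
$$\sup_{x\in\mathcal T}|\langle x,\xi\rangle|=O\Big(\mathbb E\sup_{x\in\mathcal T}\langle x,g\rangle+t\operatorname{diam}\mathcal T\Big).$$

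Take $\mathcal T=\{(y^\top B_kz)_k:\|y\|,\|z\|\le1\}$, which has diameter at most $2a$. For any $p'\in(0,1)$, with probability at least $1-p'$,
$$\Big\|\sum_k\xi_kB_k\Big\|\le a\sqrt{c_1\log((m_1+m_2)/p')}.\tag{13}$$

Now contract the last middle index of $T$. For $A\subseteq[u-1]$, the resulting flattening has the form $\sum_k(\xi_u)_kB_k$, where
$$\Big\|\sum_kB_kB_k^\top\Big\|=\|T^A\|^2,\qquad\Big\|\sum_kB_k^\top B_k\Big\|=\|T^{A\cup\{u\}}\|^2.$$
Thus (13) bounds every flattening of the contracted tensor. Repeat with the remaining vectors, conditioning on those already used. There are fewer than $2^u$ applications of (13), each with $m_1+m_2\le2Nd^u$. Choosing $p'=p/2^u$ completes the proof. ∎
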